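\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of Exponential Energy Decay in\\
Deep Convolutional Feature Extraction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth that a scattering network needs is governed by how fast the energy of its feature maps decays across layers. Wiatowski, Grohs, and B\"olcskei, 2017, showed that this decay is exponential for Sobolev inputs and band-limited Weyl-Heisenberg or wavelet filters, with an explicit factor that grows without bound as the filters become narrower. We give a short, self-contained proof of their theorem. It follows a single number through the network, the second moment of the spectrum, and uses only the triangle inequality, Plancherel's theorem, and Fatou's lemma. Inputs of low smoothness need no separate treatment, because the first layer already splits them into band-limited pieces. Thus neither auxiliary low-pass kernels nor fractional Sobolev estimates for the modulus are required. One argument covers both filter families, and it also yields the design rules for networks of fixed depth.
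\end{abstract}

\section{INTRODUCTION}

Scattering networks, introduced in \cite{Mallat} and generalized in \cite{WB}, are convolutional neural networks (CNNs) that extract features by alternating prescribed filters with a pointwise non-linearity, here the modulus. An implementation has to stop after finitely many layers, and it loses the energy that is still propagating at that point. Bounds on the energy $W_n(f)$ that an input $f$ sends to the $n$-th layer therefore tell us how deep the network must be.

Exponential decay of $W_n(f)$, with an unspecified factor, was established for wavelets and Sobolev inputs in \cite{Waldspurger}, and for uniform covering frames and all square-integrable inputs in \cite{CzajaLi}. Wiatowski, Grohs, and B\"olcskei obtained the factors $3/2$ for Weyl-Heisenberg (WH) filters and $5/3$ for wavelets \cite{Energy}. They went on to show that every factor $a>1$ is attained by adjusting the filter bandwidth \cite[Theorem 1]{Topology}. This is the theorem considered here.

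Its proof in \cite{Topology} is a modification of that of \cite[Theorem 2]{Energy}, which builds on \cite{Mallat,Waldspurger}. One i) chooses a positive definite low-pass kernel that fits into the spectral gap of the filters, ii) proves a demodulation inequality for this kernel, and iii) compares shifted and dilated copies of the kernel, for each filter family, to close an induction. F\"uhr and Getter \cite[Theorems 3.5 and 3.9]{FuhrGetter} unified and extended this scheme, and improved some of the rates. For general filters, Getter \cite{Getter} used translation differences to obtain polynomial decay, and showed that exponential decay can fail.

The argument closest to ours is due to Getter and Trapasso \cite[Section 1.4 and Lemma 6.10]{GT}. For two-dimensional wave-packet filters, they show that each layer contracts the $H^s$-norm, $0<s\leq1$. They remove the carrier frequency of each filtered signal, and then use the non-expansiveness of the modulus with respect to the $H^s$-norm.

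\textit{Contributions}. We prove \cite[Theorem 1]{Topology}, for all parameters and all $s>0$, without the kernels in i)--iii) and without any estimate for the modulus in a fractional Sobolev space. We keep the idea of carrier removal from \cite{Mallat,Waldspurger,Energy,GT}, but apply it only to the second spectral moment of a band-limited signal. There it reduces to the classical inequality $\|\,|v|'\|_2\leq\|v'\|_2$, whose short proof we include. (The analogous quantity for graph neural networks, the Dirichlet energy, is followed across layers in \cite{CaiWang}.) The simplification comes from the observation that this one case suffices. The energy $W_n(f)$ is a sum over the branches leaving the root, each branch receives a band-limited signal, and the smoothness of $f$ is needed only to add up the branches. Section \ref{sec:decay} contains the complete proof. Section \ref{sec:depth} derives the consequences for networks of fixed depth.

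\section{SCATTERING NETWORKS}\label{sec:net}

We write $\widehat f(\omega)=\int f(x)e^{-2\pi ix\omega}\dd x$, and all integrals are over $\R$. The network is that of \cite[Section 2]{Topology}. It is specified by an output-generating filter $\chi$ and filters $g_\lambda$, $\lambda\in\Lambda:=\Z\setminus\{0\}$, all in $L^1(\R)\cap L^2(\R)$, such that
\begin{equation}\label{parseval}
\|f\ast\chi\|_2^2+\sum_{\lambda\in\Lambda}\|f\ast g_\lambda\|_2^2=\|f\|_2^2,\qquad f\in L^2(\R).
\end{equation}
Let $U[\lambda]f:=|f\ast g_\lambda|$. The feature map belonging to a path $q=(\lambda_1,\dots,\lambda_n)\in\Lambda^n$ is $U[q]f:=U[\lambda_n]\cdots U[\lambda_1]f$, and the empty path gives $f$ itself. The $n$-th layer outputs the features $(U[q]f)\ast\chi$, $q\in\Lambda^n$, and its feature maps have the energy
\[
W_n(f):=\sum_{q\in\Lambda^n}\|U[q]f\|_2^2 .
\]
Grouping the paths by their first index gives
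\begin{equation}\label{rec}
W_0(f)=\|f\|_2^2,\qquad W_{n+1}(f)=\sum_{\lambda\in\Lambda}W_n\big(|f\ast g_\lambda|\big).
\end{equation}
All series below have non-negative terms, so they may be rearranged and interchanged with integrals.

\section{DECAY OF THE FEATURE MAP ENERGY}\label{sec:decay}

The two filter families of \cite{Topology} are given, for positive indices, as follows.
\begin{itemize}
\item[i)] \emph{WH filters}: Here $R>0$, $\delta\geq R/2$, and $\widehat{g_k}(\omega)=\widehat g(\omega-Rk-\delta)$, $k\geq1$, where $\widehat g$ is real-valued and even with support $[-R,R]$. We set $\rho:=1+2R/\delta$ and $A_{\pm k}:=\delta+(k-1)R$.
\item[ii)] \emph{Wavelets}: Here $r>1$ and $\widehat{g_j}(\omega)=\widehat\psi(r^{-j}\omega)$, $j\geq1$, where $\widehat\psi$ is real-valued with support $[r^{-1},r]$. We set $\delta:=1$, $\rho:=r^2$, and $A_{\pm j}:=r^{j-1}$.
\end{itemize}
In both cases $\widehat{g_{-\lambda}}(\omega)=\widehat{g_\lambda}(-\omega)$, and $|\widehat\chi|^2+\sum_{\lambda\geq1}|\widehat{g_\lambda}|^2=1$ a.e.\ on $[0,\infty)$. Consequently,
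\begin{equation}\label{LP}
\sum_{\lambda\in\Lambda}|\widehat{g_\lambda}(\omega)|^2\leq1,\qquad\text{a.e. }\omega\in\R .
\end{equation}
We call $u\in L^2(\R)$ \emph{band-pass with edge $A$} if $A\geq\delta$ and $\widehat u$ is supported in one of the two intervals $\pm[A,\rho A]$. For every $f\in L^2(\R)$, the signal $f\ast g_\lambda$ is band-pass with edge $A_\lambda$; in the WH case this is because $A_k+2R\leq\rho A_k$. This fact and \eqref{LP} are the only properties of the filters that the proof uses.

The Sobolev space $H^s(\R)$ consists of the $f\in L^2(\R)$ with $\|f\|_{H^s}^2:=\int(1+\omega^2)^s|\widehat f(\omega)|^2\dd\omega<\infty$. Statement \eqref{rate} below is \cite[Theorem 1]{Topology}.

\begin{theorem}\label{main}
Let $a:=\frac12+\frac\delta R$ in the WH case and $a:=\frac{r^2+1}{r^2-1}$ in the wavelet case. If $f\in H^s(\R)$, $s>0$, and $\gamma:=\min\{1,2s\}$, then
\begin{equation}\label{rate}
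W_n(f)=\mathcal O\big(a^{-\gamma n}\big).
\end{equation}
More precisely, let $b:=\frac{\rho+1}{\rho-1}$, so that $b=a+\frac12$ in the WH case and $b=a$ in the wavelet case. Then, for all $f\in L^2(\R)$ and $n\geq0$,
\begin{equation}\label{explicit}
W_{n+1}(f)\leq\int\min\Big\{1,\Big(\frac{\rho\,\omega}{\delta\,b^{n}}\Big)^2\Big\}\,|\widehat f(\omega)|^2\dd\omega .
\end{equation}
\end{theorem}

The quantity we follow through the network is the second spectral moment
\[
E(u):=\int\omega^2\,|\widehat u(\omega)|^2\dd\omega\in[0,\infty].
\]
The first inequality in the next lemma is the diamagnetic inequality \cite[Theorem 7.21]{LiebLoss} for a constant potential. For wavelets, the frequency $\nu$ chosen in the proof is the modulation weight of \cite{Topology}.

\begin{lemma}\label{lem}
For all $u\in L^2(\R)$ and $\nu\in\R$,
\begin{equation}\label{dia}
E(|u|)\leq\int(\omega-\nu)^2\,|\widehat u(\omega)|^2\dd\omega .
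\end{equation}
In particular, $E(|u|)\leq b^{-2}E(u)$ if $u$ is band-pass.
\end{lemma}

\begin{proof}
The triangle inequality gives $\big||u(x+t)|-|u(x)|\big|\leq|u(x+t)-e^{2\pi i\nu t}u(x)|$. Squaring, integrating over $x$, and applying Plancherel's theorem, we get, for $t\neq0$,
\[
\int\frac{\sin^2(\pi t\omega)}{(\pi t)^2}\,\big|\widehat{|u|}(\omega)\big|^2\dd\omega
\leq\int\frac{\sin^2(\pi t(\omega-\nu))}{(\pi t)^2}\,|\widehat u(\omega)|^2\dd\omega
\leq\int(\omega-\nu)^2\,|\widehat u(\omega)|^2\dd\omega .
\]
As $t\to0$, Fatou's lemma yields \eqref{dia}. If $\widehat u$ is supported in $\pm[A,\rho A]$, take $\nu:=\pm\frac{2\rho}{\rho+1}A$. On that interval, $\nu/\omega$ lies between $\frac{2}{\rho+1}=1-\frac1b$ and $\frac{2\rho}{\rho+1}=1+\frac1b$, so that $|\omega-\nu|\leq|\omega|/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first show that every band-pass signal $u$ satisfies
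\begin{equation}\label{branch}
W_n(|u|)\leq\min\Big\{\|u\|_2^2,\ \frac{E(u)}{(\delta b^n)^2}\Big\},\qquad n\geq0 .
\end{equation}
For $n=0$ this holds because $|\omega|\geq\delta$ on the support of $\widehat u$. To pass from $n$ to $n+1$, note that the signals $u_\lambda:=|u|\ast g_\lambda$ are again band-pass. By \eqref{rec}, \eqref{LP}, and Lemma \ref{lem},
\[
W_{n+1}(|u|)=\sum_\lambda W_n(|u_\lambda|),\qquad
\sum_\lambda\|u_\lambda\|_2^2\leq\|u\|_2^2,\qquad
\sum_\lambda E(u_\lambda)\leq E(|u|)\leq\frac{E(u)}{b^2}.
\]
Applying \eqref{branch} to each $u_\lambda$ and summing therefore completes the induction.

Now let $f\in L^2(\R)$ and take $u=f\ast g_\lambda$. On the support of $\widehat u$ we have $A_\lambda\leq|\omega|\leq\rho A_\lambda$, so \eqref{branch} gives
\[
W_n\big(|f\ast g_\lambda|\big)
\leq\min\Big\{1,\Big(\frac{\rho A_\lambda}{\delta b^n}\Big)^2\Big\}\|f\ast g_\lambda\|_2^2
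\leq\int\min\Big\{1,\Big(\frac{\rho\,\omega}{\delta b^n}\Big)^2\Big\}|\widehat f(\omega)|^2|\widehat{g_\lambda}(\omega)|^2\dd\omega .
\]
Summing over $\lambda$ and using \eqref{rec} and \eqref{LP} proves \eqref{explicit}. Finally, $\min\{1,x^2\}\leq|x|^\gamma$, $|\omega|^\gamma\leq(1+\omega^2)^s$, and $b\geq a$ turn \eqref{explicit} into
\[
W_{n+1}(f)\leq(\rho/\delta)^\gamma\,a^{-\gamma n}\,\|f\|_{H^s}^2 .\qedhere
\]
\end{proof}

The last step works equally well with $\min\{2,2s\}$ in place of $\gamma$, so that in fact $W_n(f)=\mathcal O(b^{-\min\{2,2s\}n})$. The condition $\delta\geq R/2$ was not used. Improvements of \eqref{rate} were obtained earlier in \cite{FuhrGetter}, and we claim no priority for the better rate.

Two points separate this proof from the contraction argument of \cite{GT}. First, the homogeneous weight $\omega^2$ is what produces an arbitrarily large factor. The ratio $(1+(\omega-\nu)^2)/(1+\omega^2)$ of the usual Sobolev weights is at least $1/(1+\delta^2)$ at $\omega=\delta$, however narrow the filters are. Second, our induction does not involve $s$. One could also prove \eqref{rate} by running the argument of \cite{GT} with the weight $|\omega|^\gamma$. That route is of similar length, but it needs a fractional version of \eqref{dia}, obtained from a singular integral representation of the seminorm or by interpolation. Here the inequality $\min\{1,x^2\}\leq|x|^\gamma$ takes its place.

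\section{NETWORKS OF FIXED DEPTH}\label{sec:depth}

Given a depth $N\geq1$ and a tolerance $\varepsilon\in(0,1)$, the design problem in \cite[Section 4]{Topology} is to choose the filters such that
\begin{equation}\label{capture}
(1-\varepsilon)\|f\|_2^2\leq\sum_{n=0}^N\sum_{q\in\Lambda^n}\|(U[q]f)\ast\chi\|_2^2\leq\|f\|_2^2 .
\end{equation}
By \eqref{parseval}, the inner sum equals $W_n(f)-W_{n+1}(f)$. Hence \eqref{capture} is equivalent to $W_{N+1}(f)\leq\varepsilon\|f\|_2^2$. Part i) of the next result is the design rule of \cite[Theorem 2]{Topology}; the range of $l$ is discussed after the proof. Part ii) is a rule that does not depend on the input, in line with the decay on all of $L^2(\R)$ known for filters of bounded bandwidth \cite{CzajaLi,FuhrGetter}.

\begin{theorem}\label{design}
Let $N\geq1$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[i)] Let $f\in H^s(\R)\setminus\{0\}$, $s>0$, $\gamma:=\min\{1,2s\}$, $l\geq\frac12$, and
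\[
\kappa:=\Bigg(\frac{2l\,\|f\|_{H^s}^{2/\gamma}}{\varepsilon^{1/\gamma}\,\delta\,\|f\|_2^{2/\gamma}}\Bigg)^{1/N}.
\]
Then $f$ satisfies \eqref{capture} whenever $a\geq\kappa$. For $\kappa>1$, this condition reads $R\leq\delta/(\kappa-\frac12)$ in the WH case and $r\leq\sqrt{(\kappa+1)/(\kappa-1)}$ in the wavelet case.
\item[ii)] In the WH case, every $f\in L^2(\R)$ satisfies \eqref{capture} whenever $R\leq\delta\,\varepsilon^{1/(2N)}$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{rec}, \eqref{branch}, and \eqref{LP},
\begin{equation}\label{smooth}
W_{n+1}(h)\leq(\delta b^n)^{-2}E(h),\qquad h\in L^2(\R),\ n\geq0 .
\end{equation}

For i), we have to remove the constant $\rho^\gamma$ from the final estimate in the proof of Theorem \ref{main}. The triangle inequality and \eqref{LP} give $\sum_\lambda\|U[\lambda]f-U[\lambda]h\|_2^2\leq\|f-h\|_2^2$ for all $f,h\in L^2(\R)$. By iteration, the same holds for the sum over all paths of length $N+1$. With $T:=\delta b^N$, it follows that
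\[
W_{N+1}(f)^{1/2}\leq W_{N+1}(h)^{1/2}+\|f-h\|_2\leq T^{-1}E(h)^{1/2}+\|f-h\|_2 .
\]
Set $\sigma:=\gamma/2$, $y:=\omega/T$, and $D:=\sigma+(1-\sigma)y^2$, and choose $\widehat h:=\sigma\widehat f/D$. By the Cauchy-Schwarz inequality,
\[
W_{N+1}(f)\leq\frac{E(h)}{\sigma T^2}+\frac{\|f-h\|_2^2}{1-\sigma}
=\int\frac{\sigma y^2+(1-\sigma)y^4}{D^2}\,|\widehat f(\omega)|^2\dd\omega
=\int\frac{y^2}{D}\,|\widehat f(\omega)|^2\dd\omega .
\]
The weighted arithmetic-geometric mean inequality gives $D\geq|y|^{2-\gamma}$, and so $W_{N+1}(f)\leq T^{-\gamma}\|f\|_{H^s}^2$. Since $b\geq a\geq\kappa$, this is at most $(2l)^{-\gamma}\varepsilon\|f\|_2^2\leq\varepsilon\|f\|_2^2$.

For ii), apply \eqref{dia} with $\nu$ the midpoint of the support of $\widehat{g_k}$ to get $E(|f\ast g_k|)\leq R^2\|f\ast g_k\|_2^2$. Then \eqref{rec}, \eqref{smooth}, \eqref{LP}, and $b>\delta/R$ yield
\[
W_{N+1}(f)=\sum_kW_N\big(|f\ast g_k|\big)\leq\frac{R^2}{(\delta b^{N-1})^2}\,\|f\|_2^2
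\leq\Big(\frac R\delta\Big)^{2N}\|f\|_2^2\leq\varepsilon\|f\|_2^2 .\qedhere
\]
\end{proof}

The parameter $l$ stems from \cite{Energy}, where it is the exponent of the auxiliary kernel and exceeds $1$. Part i) covers that whole range. The statement in \cite{Topology} lists only the condition $l>\frac12\varepsilon^{1/\gamma}\delta$, which is not sufficient on its own. To see this, consider the WH case with $N=1$ and $l=\varepsilon^{1/\gamma}\delta$. Then $\kappa$ does not depend on $\varepsilon$ and is bounded over all $f\neq0$ with spectrum in $[\delta,2\delta]$. For small $R$, all these $f$ would thus have $W_2(f)=0$. Since $\widehat\chi$ vanishes at infinity, $|f\ast g_1|$ would be band-limited, and hence smooth. But for $\widehat f(\omega)=(\omega-\delta-R)\,\widehat{g_1}(\omega)$, the function $f\ast g_1$ has a simple zero at the origin, where its modulus has a corner.

\end{document}
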